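# Sharp Adoption Thresholds for Computing Optimal Constant Policies on Multilayer Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study when the constant-policy problem of Alutto, Xu, Dabbene, Ishii and Ravazzi can be solved to global optimality. The problem allocates a budget over a two-layer adoption-opinion network, and its solution fixes the set point of their predictive controller. We evaluate each policy at its greatest equilibrium, with a cost that rewards squared adoption and penalizes effort. Suppose that each community's recovery rate is at least its rate of spontaneous dissatisfaction. Then opinion shaping and adoption incentives give convex problems whenever uncontrolled adoption is at least $8/15$ everywhere. For incentives without feedback from adoption to opinions, $4/9$ suffices, with no condition on the rates. These constants are sharp: with any smaller constant, the optimal cost is NP-hard to approximate within a small fixed error per community. Dissatisfaction reduction is hard in the same sense at every adoption level below one.

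## I. Introduction

The spread of an innovation depends on imitation and on how the innovation is perceived [1], [2]. A planner with limited resources must decide which communities to support, knowing that each choice also affects their neighbors.

Alutto et al. [3] model this situation by coupling an epidemic-type process [4] with Friedkin–Johnsen opinions [5]. They consider three interventions. For each, they select an optimal constant policy and then steer the system to its equilibrium by Model Predictive Control (MPC). Their Lemma 1 concerns the existence of this policy, but no method is given that is guaranteed to find it. A preliminary version is [6]. The later multi-technology study [7] derives necessary optimality conditions for finite-horizon problems.

More is known about suppressing a contagion. Spectral objectives lead to geometric programs [8], endemic costs admit convex relaxations [9], and the coordinatewise curvature of the endemic state is examined in [10]. For promotion, the basic results concern seed selection. There, diminishing returns give approximation algorithms [11], and mild departures from them can cause hardness [12]. To our knowledge, the complexity of the problem in [3] has not been determined.

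This paper locates the boundary of tractability in terms of the adoption level. First, we describe the equilibria by a monotone map (Section II). Second, we prove that squared adoption is concave in the policy above an explicit level (Section III). This holds for opinion shaping and incentives under a condition on the rates, and for incentives with arbitrary rates when there is no feedback. It gives a polynomial-time algorithm when the cost has no dissatisfaction term. Third, we construct directed networks showing that the problem is hard to approximate below each of these levels (Section IV). For dissatisfaction reduction, it is hard at every level.

Relaxing equilibrium equations to inequalities is a familiar device, see [9]. The idea of turning a two-state gadget into hardness at an exact threshold follows Sly [13].

*Notation:* Vector inequalities, squares and square roots are entrywise. The all-one vector is $\mathbf 1$, and $\rho(\cdot)$ is the spectral radius. The independence number of a graph $G$ is $\operatorname{ind}(G)$.

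## II. Model Description

### A. Coupled adoption-opinion model

There are $n$ communities. Community $i$ has fractions $s_i,a_i,d_i$ of susceptible, adopting and dissatisfied individuals, with $s_i+a_i+d_i=1$, and an opinion $x_i\in[0,1]$. Writing $w=Wa$, the model of [3] is

$$
\begin{aligned}
a_i(t+1)&=a_i+\beta_ix_is_iw_i-\delta_ia_i,\\
d_i(t+1)&=d_i-\gamma_ix_id_i+\theta_i(1-x_i)s_i+\delta_ia_i,\\
x(t+1)&=(I-\Lambda-\Xi)x(0)+\Lambda\tilde Wx+\Xi Wa,
\end{aligned}\tag{1}
$$

with right-hand sides evaluated at time $t$. Here $\beta_i,\gamma_i,\theta_i\in(0,1)$ and $\delta_i\in(0,1]$. The matrices $\Lambda=\operatorname{diag}(\lambda)$ and $\Xi=\operatorname{diag}(\xi)$ are nonnegative, with $\lambda_i+\xi_i\le1$. The model has *no feedback* if $\Xi=0$. We keep the standing assumption of [3].

**Assumption 1.** The matrices $W,\tilde W$ are row-stochastic and $W$ is irreducible. For every $i$, we have $\lambda_i>0$, $\gamma_i+\theta_i<1$ and $\beta_i+\theta_i<1$. In the graph of $\tilde W$, every node can reach some $j$ with $\lambda_j+\xi_j<1$ and $x_j(0)>0$.

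The three interventions act through a vector $u$.

- **(P1)** *Opinion shaping* replaces $x_i(0)$ by $x_i(0)+u_i$, with $0\le u_i\le1-x_i(0)$.
- **(P2)** *Adoption incentives* replace $\beta_i$ by $\beta_i(1+u_i)$, with $0\le u_i\le(1-\theta_i-\beta_i)/\beta_i$.
- **(P3)** *Dissatisfaction reduction* replaces $\delta_i$ by $\delta_i(1-u_i)$, with $0\le u_i\le1$.

Given a budget $C>0$, let $\mathcal U(C)$ be the set of inputs that satisfy these bounds and $\mathbf 1^\top u\le C$.

### B. Equilibria

At an equilibrium, the opinions are

$$
x=(I-\Lambda\tilde W)^{-1}\big[(I-\Lambda-\Xi)x(0)+\Xi Wa\big].\tag{2}
$$

By Assumption 1, the inverse exists and is nonnegative, and $x\in(0,1]^n$. Let $\phi_i(x_i)=\gamma_ix_i+\theta_i(1-x_i)$, and define

$$
T_i(a,u)=\left[1+\frac{\delta_i}{\gamma_ix_i}+\frac{\delta_i\phi_i(x_i)}{\beta_i\gamma_ix_i^2w_i}\right]^{-1}.\tag{3}
$$

Here $x$ is given by (2), and the chosen intervention is substituted in both formulas. We set $T_i=1$ if the controlled $\delta_i$ is zero. Otherwise we set $T_i=0$ when $w_i=0$.

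**Lemma 1.** *For each constant input $u$, the following hold.*

1. *The equilibria with $a\ne0$ correspond to the positive fixed points of $T(\cdot,u)$.*
2. *There is a greatest fixed point $a^\dagger(u)$. It is nondecreasing in $u$, and $a\le T(a,u)$ implies $a\le a^\dagger(u)$.*
3. *Without feedback, there is at most one positive fixed point.*

*Proof.* The equilibrium equations are

$$
\delta_ia_i=\beta_ix_is_iw_i,\qquad \gamma_ix_id_i=\theta_i(1-x_i)s_i+\delta_ia_i.
$$

If $a_i=0<w_i$, they give $s_i=d_i=0$, which is impossible. By irreducibility, $a\neq0$ therefore implies $a>0$. Solving for $s_i,d_i$ and imposing $s_i+a_i+d_i=1$ gives exactly $a_i=T_i(a,u)$.

The function $\phi_i(x)/x^2=\gamma_i/x+\theta_i(1-x)/x^2$ decreases on $(0,1]$. Hence $T$ is nondecreasing in $a$ and $u$. The second claim follows from Tarski's fixed-point theorem on $[0,1]^n$.

Without feedback, $T(ta,u)>tT(a,u)$ for $a>0$ and $0<t<1$. If $a\ne a^\dagger$ were a positive fixed point, the choice $t=\min_ia_i/a_i^\dagger<1$ would give $a\ge T(ta^\dagger,u)>ta^\dagger$. This contradicts the definition of $t$. ∎

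### C. Constant control policy

Given nonnegative weights, the design problem is

$$
J^*=\inf_{u\in\mathcal U(C)}J(u),\qquad
J(u)=\sum_{i=1}^n\Big[-Q_i^a(a_i^\dagger)^2+Q_i^d(d_i^\dagger)^2+L_iu_i^2\Big],\tag{4}
$$

where $d_i^\dagger=[\theta_i(1-x_i)(1-a_i^\dagger)+\delta_ia_i^\dagger]/\phi_i(x_i)$. The *level* of an instance is $\min_ia_i^\dagger(0)$, its smallest uncontrolled adoption. In complexity statements, all data are rational.

**Remark 1.** The cost is that of [3, Section IV-A]. That formulation adds a spectral constraint and a parameter inequality, whose purpose is to single out one attracting positive equilibrium. We omit them and use the greatest equilibrium, which is the same one whenever the positive equilibrium is unique. We make no claim about its stability. Remark 4 shows that the lower bound in Theorem 2 survives when both constraints are imposed.

## III. Convexity Analysis

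We consider three classes of instances. Each has an exponent $\kappa$ and a threshold $\tau^*=(2-\kappa)/3$.

| Class | Intervention | Hypothesis | $\kappa$ | $\tau^*$ |
|---|---|---|---|---|
| (A) | (P1) | $\theta_i\le\gamma_i$ for all $i$ | $2/5$ | $8/15$ |
| (B) | (P2) | $\theta_i\le\gamma_i$ for all $i$ | $2/5$ | $8/15$ |
| (C) | (P2) | no feedback | $2/3$ | $4/9$ |

Both network layers are arbitrary. In (A) and (B), so is the strength of the feedback.

**Theorem 1.** *Consider an instance of class (A), (B) or (C) under Assumption 1. Then the following hold.*

1. *The set $\mathcal S=\{u\in\mathcal U(C):a^\dagger(u)\ge\tau^*\mathbf 1\}$ is convex, and each function $a_i^\dagger(u)^2$ is concave on it.*
2. *If the level is at least $\tau^*$ and $Q^d=0$, then (4) is a convex problem. A policy with $J(u)\le J^*+\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

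*Proof.* (1) Use the variables $q=a^2$, and let

$$
f(q_i)=\Big(\frac{\sqrt{q_i}}{1-\sqrt{q_i}}\Big)^{\kappa},\qquad
\Omega_i(q,u)=\frac{T_i(\sqrt q,u)}{1-T_i(\sqrt q,u)}.
$$

The inequality $a_i\le T_i(a,u)$ is equivalent to $f(q_i)\le\Omega_i^\kappa$. We examine its two sides.

We have $f'(q_i)=\frac\kappa2a_i^{\kappa-2}(1-a_i)^{-\kappa-1}$. The logarithmic derivative of this expression with respect to $a_i$ is

$$
\frac{3a_i-(2-\kappa)}{a_i(1-a_i)}.
$$

Thus $f$ is convex on $[(\tau^*)^2,1)$.

To show that $\Omega_i^\kappa$ is concave, we use three facts. The first follows by expanding the square. The others are the standard rules for geometric and power means [14, Chapter 3].

- If all $c_j\ge0$, then $(c_0+\sum_jc_j\sqrt{q_j})^2$ is concave in $q$.
- If the $g_j$ are positive and concave, $p_j\ge0$ and $\sum_jp_j\le1$, then $\prod_jg_j^{p_j}$ is concave.
- If the $g_j$ are positive and concave, then $(\sum_jg_j^{-1/\kappa})^{-\kappa}$ is concave.

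In particular, $w_i^2$ is concave. Put $v_i=1$ under (P1) and $v_i=1+u_i$ under (P2). Then

$$
\frac1{\Omega_i}=\frac{\delta_i}{\gamma_i}\,\frac1{x_i}
+\frac{\delta_i(\gamma_i-\theta_i)}{\beta_i\gamma_i}\,\frac1{v_ix_iw_i}
+\frac{\delta_i\theta_i}{\beta_i\gamma_i}\,\frac1{v_ix_i^2w_i}.\tag{5}
$$

In (A) and (B), the coefficients are nonnegative. By the third fact, it suffices that the $\kappa$-th powers of $x_i$, $v_ix_iw_i$ and $v_ix_i^2w_i$ be concave. We check the last, since the other two have smaller total exponent.

In (A), $x_i$ is concave in $(q,u)$ by (2), and $x_i^{2\kappa}(w_i^2)^{\kappa/2}$ has total exponent $5\kappa/2=1$. In (B), $x_i^2$ is concave by the first fact, and $v_i^\kappa(x_i^2)^\kappa(w_i^2)^{\kappa/2}$ again has total exponent $1$.

In (C), $x_i$ is constant, so $1/\Omega_i$ is a positive combination of $1$ and $1/(v_iw_i)$. The product $v_i^\kappa(w_i^2)^{\kappa/2}$ has total exponent $3\kappa/2=1$.

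In all three classes, the set

$$
\mathcal K=\big\{(q,u):u\in\mathcal U(C),\ (\tau^*)^2\le q_i<1,\ f(q_i)\le\Omega_i(q,u)^\kappa\ \text{for all } i\big\}
$$

is therefore convex. It contains $(a^\dagger(u)^2,u)$ for each $u\in\mathcal S$. By Lemma 1, each of its points satisfies $q\le a^\dagger(u)^2$, and hence $u\in\mathcal S$. Taking convex combinations proves both assertions.

(2) Since $a^\dagger(u)\ge a^\dagger(0)$, we have $\mathcal S=\mathcal U(C)$. Thus $J$ is convex, and it suffices to minimize $\sum_i(L_iu_i^2-Q_i^aq_i)$ over $\mathcal K$.

The ellipsoid method [15] does this in the stated time if two conditions hold. First, $\mathcal K$ must lie in a ball of radius $2^{\rm poly}$ and contain one of radius $2^{-\rm poly}$. Second, the constraints and their gradients must be efficiently computable and bounded by $2^{\rm poly}$. Here poly denotes a polynomial in the input size. Since $\tau^*\le a_i\le\gamma_i/(\gamma_i+\delta_i)$ on $\mathcal K$, only the inner ball needs an argument.

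Set to zero, and delete, the inputs that have upper bound zero or do not enter (1). If none remains, $u=0$ is optimal. Otherwise take $u^\circ\in\mathcal U(C)$ at distance at least $2^{-\rm poly}$ from the boundary, and start from $a=a^\dagger(0)$. All slacks $T_j(a,u^\circ)-a_j$ are nonnegative, and at least one is $2^{-\rm poly}$ or more.

Raise that coordinate $a_j$ by half its slack. At least half of the slack remains, and by (3) every $i$ with $W_{ij}>0$ now has slack at least $2^{-\rm poly}$. By irreducibility, we can repeat this step until each coordinate has been raised once. All constraints of $\mathcal K$ then have slack at least $2^{-\rm poly}$, which gives the inner ball. The same slack lets us absorb rounding errors by slightly tightening the constraints. ∎

**Remark 2.** Part 1 applies even when adoption dies out without control. Within these classes, requiring adoption of at least $\tau^*$ in every community makes (4) convex whenever $Q^d=0$.

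## IV. Hardness of the Control Problems

We now show that the thresholds cannot be lowered. Call a family of instances *hard* if, for some $\varepsilon>0$, it is NP-hard to approximate $J^*$ within $\varepsilon n$ on its members with all weights in $[0,1]$.

**Theorem 2.** *For each of the classes (A), (B), (C) and every $\tau<\tau^*$, the instances of that class with level at least $\tau$ and $Q^d=L=0$ are hard. In class (A), this holds without feedback.*

These instances have $|J^*|\le n$, so they admit no polynomial-time approximation scheme unless P = NP. The next result treats (P3). It also shows that Theorem 1(2) needs both the rate condition in (A) and the restriction on $Q^d$.

**Theorem 3.** *For every $\tau<1$, the instances with level at least $\tau$, no feedback and $L=0$ are hard in each of the following cases:*

- *(D) intervention (P3), with $\theta_i\le\gamma_i$ and $Q^d=0$;*
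- *(E) intervention (P1), with $Q^d=0$ and no restriction on $\theta_i/\gamma_i$;*
- *(F) intervention (P2), with $\theta_i\le\gamma_i$ and $Q^d\neq0$ allowed.*

**Remark 3.** When $Q^d=0$, (P3) is always at least as good as (P2). Given a (P2) policy $v$, the (P3) policy $u_i=v_i/(1+v_i)$ costs no more and gives a map $T$ at least as large. This agrees with the simulation in [3]. Thus, in classes (B) and (C), the weaker intervention becomes tractable at high adoption while the stronger one stays hard.

The proofs have three steps. We construct a small network with increasing returns, connect copies of it to encode independent sets, and realize the result within (1).

### A. Networks with increasing returns

Fix a rational $\alpha\in(1/3,1)$ and put $R=1/(1-\alpha)>3/2$. Let $p\ge0$ be continuous and strictly decreasing on an interval $\mathcal I=[0,\bar u]$ or $[0,\infty)$. Assume that $p$ is smooth near zero and $p(0)=1$.

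A *limit network* has a rational row-stochastic matrix $W$ whose graph is acyclic, apart from loops at *sources*, where $W_{ii}=1$. Each node has an exponent $e_i\in\{1,3\}$, with $e_i=1$ at sources. For $u_i\in\mathcal I$, adoption is defined recursively by

$$
\frac1{a_i}=1+\frac{p(u_i)}{c_iw_i^{e_i}},\qquad c_i=R\alpha^{1-e_i}.\tag{6}
$$

At a source, this means $a_i=1-p(u_i)/R$. We have $a(0)=\alpha\mathbf 1$ and $a(u)\ge\alpha\mathbf 1$. A *reward* is a function

$$
\Phi(u)=\sum_i\big[Q_ia_i(u)^2-Q_i'(1+a_i(u))^2\big]
$$

with rational $Q_i>0$ and $Q_i'\ge0$. The weights $Q'$ are used only in case (F).

**Definition 1.** A *switch* is a limit network with a reward and a root from which every node can be reached, such that

- $\nabla\Phi(0)=\mu_0\mathbf 1$ for some $\mu_0>0$, and
- $\Phi$ has a positive second derivative at zero in some direction $z\ge0$.

**Lemma 2.** *Let $p(u)=(1+bu)^{-D}+O(u^3)$, with $b>0$ and $D\ge1$. Let $e\in\{1,3\}$ and $\kappa=2/(2D+e)$. If $\alpha<(2-\kappa)/3$, there is a switch with $Q'=0$ and all exponents in $\{1,e\}$.*

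*Proof.* Take a complete binary tree of depth $m$. Its leaves are sources, and each other node gives weight $1/2$ to each child. The exponent is $1$ at depths $m-1$ and $m$, and $e$ elsewhere. Then

$$
\omega_j:=\sum_ie_iW_{ij}\le\tfrac32<R,
$$

so the weights $Q_j=(R-\omega_j)/(2\alpha^2)$ are positive.

Along $u=tz/b$, let $y_i$ and $\hat y_i$ be the first and second derivatives of $\log a_i$ at $t=0$. Equation (6) reads

$$
\log\frac{a_i}{1-a_i}=\log c_i-\log p(u_i)+e_i\log w_i.
$$

Differentiating once and twice gives

$$
Ry_i=Dz_i+e_i(Wy)_i,\tag{7}
$$

$$
R\hat y_i+R(R-1)y_i^2=-Dz_i^2+e_i\big[(W\hat y)_i+(W(y^2))_i-(Wy)_i^2\big].\tag{8}
$$

The first derivative of the reward is $\sum_j(R-\omega_j)y_j$. By (7), it equals $D\sum_iz_i$, so $\nabla\Phi(0)=bD\mathbf 1$. The second derivative is $\sum_j(R-\omega_j)(\hat y_j+2y_j^2)$. By (8), it equals

$$
\sum_i\Big[(3R-R^2)y_i^2-Dz_i^2-e_i(W(y^2))_i-e_i(Wy)_i^2\Big].\tag{9}
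$$

The hypothesis on $\alpha$ is equivalent to $(1+\kappa)R<3$. Since $\kappa\le2/3$, the number $\sigma=R/(2D+e)=\kappa R/2$ is less than $3/5$.

Prescribe $y_i=\sigma^j$ at depth $j$, and define $z$ by (7). At depth $j\le m-2$, this gives $z_i=2\sigma^{j+1}$. At the last two depths, it gives $(R-\sigma)\sigma^{m-1}/D$ and $(R-1)\sigma^m/D$. Thus $z>0$.

A node at depth $j\le m-2$ contributes

$$
\sigma^{2j}\big[3R-R^2-2(2D+e)\sigma^2\big]=\sigma^{2j}R\big[3-(1+\kappa)R\big]>0
$$

to (9). The last two depths together contribute $O((2\sigma^2)^m)$, and $2\sigma^2<18/25$. Hence (9) is positive for large $m$. ∎

### B. Reduction from independent set

We use the following result [16]. There is $c_0>0$ such that, given a 3-regular graph $G$ on $N$ vertices and an integer $1\le k\le N$, it is NP-hard to distinguish $\operatorname{ind}(G)\ge k$ from $\operatorname{ind}(G)\le k-c_0N$. Below, "bounded" means independently of $G$ and $k$.

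**Lemma 3.** *Fix a switch. There are $\varepsilon_0>0$ and a polynomial-time construction that maps $(G,k)$ to a limit network, a reward $\Psi$, and rationals $C,V$, such that:*

1. *if $\operatorname{ind}(G)\ge k$, some policy with bounded entries and $\mathbf 1^\top u\le C$ has $\Psi(u)\ge V$;*
2. *if $\operatorname{ind}(G)\le k-c_0N$, every policy with $\mathbf 1^\top u\le C$ has $\Psi(u)\le V-\varepsilon_0N$.*

*The network has $\Theta(N)$ nodes, bounded depth and bounded weights. It consists of copies of the switch and further nodes with $e_i=1$ and $Q_i'=0$.*

*Proof.* *Step 1: efficient states of the switch.* Let

$$
\mu=\sup_{u\ne0}\frac{\Phi(u)-\Phi(0)}{\mathbf 1^\top u},\qquad
\ell(u)=\mu\mathbf 1^\top u-\Phi(u)+\Phi(0)\ge0.
$$

The ratio tends to $\mu_0$ at zero. It tends to zero at infinity because $\Phi$ is bounded. By Definition 1, it exceeds $\mu_0$ somewhere. Hence $\mu_0<\mu<\infty$, and the zero set of $\ell$ is $\{0\}\cup\mathcal M$, where $\mathcal M$ is nonempty, compact and does not contain zero.

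Let $r(u)$ be adoption at the root. It exceeds $\alpha$ whenever $u\neq0$, so $S=r(\mathcal M)$ is a compact subset of $(\alpha,1]$. The function $\ell$ is continuous and tends to infinity at infinity. Thus, for every $\zeta>0$, there is $K_\zeta$ such that

$$
\operatorname{dist}\big(r(u),\{\alpha\}\cup S\big)\le\zeta+K_\zeta\ell(u)\qquad\text{for all }u.\tag{10}
$$

*Step 2: interaction between two switches.* Let $h(w)=(Rw/(1+Rw))^2$, so that $h(\alpha)=\alpha^2$. The sign of $h''$ is that of $1-2Rw$. Since $R\alpha>1/2$, the function $h$ is strictly concave on $[\alpha,1]$. Define

$$
P(r,r')=h\Big(\frac{r+\alpha}2\Big)+h\Big(\frac{r'+\alpha}2\Big)-h\Big(\frac{r+r'}2\Big)-\alpha^2.
$$

This vanishes if either argument is $\alpha$. By strict concavity, its minimum $g$ on $S\times S$ is positive. Also define

$$
\psi(r)=h\Big(\frac{r+\alpha}2\Big)-\alpha^2-\nu(r^2-\alpha^2),
$$

where $\nu\in\mathbb R$ is chosen so that $\max_S\psi=g/3$. Such a choice exists because this maximum is continuous in $\nu$ and tends to $\mp\infty$ as $\nu\to\pm\infty$.

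*Step 3: the network.* Let $\epsilon>0$ be a small rational. Take one switch for each vertex of $G$, and subtract $3\epsilon\nu$ from the weight $Q_i$ of its root. This weight stays positive for small $\epsilon$. For each edge, add an *observer* with $e_i=1$, $Q_i=\epsilon$ and $Q'_i=0$. It gives exposure weight $1/2$ to each of the two corresponding roots.

An observer with exposure $w$ and input $v$ has squared adoption at most $h(w)+K_0v$, for a constant $K_0$. Equality holds at $v=0$. Let $u^j$ be the input to switch $j$, and put $r_j=r(u^j)$. If $\epsilon K_0\le\mu$, then

$$
\Psi(u)-\Psi(0)\le\mu\mathbf 1^\top u-\sum_j\ell(u^j)+\epsilon E(r),\tag{11}
$$

where

$$
E(r)=3\sum_j\psi(r_j)-\sum_{\{j,l\}\text{ edge}}P(r_j,r_l).
$$

Equality holds in (11) when the observers are unfunded.

Suppose first that all $r_j$ lie in $\{\alpha\}\cup S$. Let $X=\{j:r_j\in S\}$, and let $m_X$ be the number of edges inside $X$. Deleting one endpoint of each such edge leaves an independent set. Therefore

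$$
E(r)\le g(|X|-m_X)\le g\operatorname{ind}(G).
$$

In general, $E$ is Lipschitz in each coordinate, with a bounded constant $K_1>0$. Choose $\zeta=gc_0/(2K_1)$, and then choose $\epsilon$ so that also $\epsilon K_1K_\zeta\le1$. Moving each $r_j$ to a nearest point of $\{\alpha\}\cup S$ and using (10) gives

$$
\Psi(u)-\Psi(0)\le\mu\mathbf 1^\top u+\epsilon g\operatorname{ind}(G)+\tfrac12\epsilon gc_0N.\tag{12}
$$

*Step 4: the gap.* Pick $u^*\in\mathcal M$ with $\psi(r(u^*))=g/3$. Set

$$
C=k\,\mathbf 1^\top u^*,\qquad V=\Psi(0)+\mu C+\epsilon gk.
$$

Applying $u^*$ on an independent set of size $k$, and zero elsewhere, gives reward exactly $V$. If $\operatorname{ind}(G)\le k-c_0N$, then (12) bounds every admissible reward by $V-\epsilon gc_0N/2$.

The constants $\nu,\mu,g$ and $\mathbf 1^\top u^*$ do not depend on $(G,k)$. Replace them by close rationals, rounding the last one upward. Both estimates change by an arbitrarily small multiple of $N$. After lowering $V$ by such a multiple, the claims hold with $\varepsilon_0=\epsilon gc_0/4$. ∎

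### C. Realization in the adoption-opinion model

*Proof of Theorems 2 and 3.* Choose a rational $\alpha>\max\{\tau,1/3\}$, with $\alpha<\tau^*$ in cases (A)–(C) and $\alpha<1$ otherwise. The table gives the function $p$ for each case, together with model parameters that depend on a small rational $\eta>0$.

| Case | $p(u)$ | $\mathcal I$ | $x_i(0)$ | $\gamma_i$ | $\theta_i$ | $\delta_i$ | $\beta_i$ |
|---|---|---|---|---|---|---|---|
| (A) | $(1+2u)^{-2}$ | $[0,1/2]$ | $1/2$ | $1/4$ | $1/4$ | $\eta$ | $4R\eta$ |
| (B), (C) | $(1+u)^{-1}$ | $[0,\infty)$ | $1$ | $1/4$ | $1/4$ | $\eta$ | $c_i\eta$ |
| (D) | $1-u$ | $[0,1]$ | $1$ | $1/4$ | $1/4$ | $\eta$ | $R\eta$ |
| (E) | $1-u$ | $[0,1]$ | $1-\eta$ | $\eta^2/4$ | $1/4$ | $\eta^3$ | $R\eta^2$ |
| (F) | $(1+u)^{-1}$ | $[0,\infty)$ | $1/2$ | $1/4$ | $\eta$ | $\eta$ | $2R\eta$ |

*Existence of a switch.* In (A), (B) and (C), apply Lemma 2 with $(D,e)=(2,1)$, $(1,3)$ and $(1,1)$, respectively. These pairs give exactly the exponents $\kappa$ of Section III.

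In (D) and (E), a single source with reward $a^2$ is a switch, since $a=1-(1-u)/R$ is affine and increasing. In (F), use a single source with reward $a^2-Q'(1+a)^2$, where $Q'$ is slightly below $\alpha/(1+\alpha)$. As a function of $a$, this reward has an arbitrarily small positive slope at $\alpha$ and second derivative greater than one. The chain rule shows that it is a switch.

*The instance.* Apply Lemma 3, and replace the resulting matrix $W$ by the positive matrix

$$
W_\eta=(1-\eta)W+\frac\eta n\mathbf 1\mathbf 1^\top.
$$

Set $\tilde W=I$ and $\lambda_i=1/2$. Where $e_i=1$, set $\xi_i=0$. Where $e_i=3$, which occurs only in (B), set $\xi_i=(1-\eta)/2$. At those nodes, (2) gives $x_i=\eta+(1-\eta)w_i$.

In (E), the actual input is $\eta u$ and the budget is $\eta C$. Under (P2), the input bounds tend to infinity as $\eta\to0$, so they admit the policy in Lemma 3(1). Assumption 1 and the hypotheses of each case hold for small $\eta$.

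Take $Q^a=Q$ and $L=0$. Outside (F), take $Q^d=0$. In (F), $\phi_i=1/8+\eta/2$ is constant and $d_i=\eta(1+a_i)/(2\phi_i)$, so we take $Q_i^d=Q_i'(2\phi_i/\eta)^2$. In every case, $-J$ is the reward evaluated at the actual equilibrium.

*Convergence to the limit network.* Substituting the table into (3) shows that every positive equilibrium satisfies

$$
\frac1{a_i}=1+o(1)+\frac{p(u_i)+o(1)}{c_iw_i^{e_i}},\qquad w=W_\eta a,\tag{13}
$$

as $\eta\to0$. The errors are uniform in $u$ and $n$. At nodes with $e_i=3$, this statement requires $w_i\ge\alpha/2$.

At a source, $a_i/w_i\le1/(1-\eta)$. Multiplying (13) by $a_i$ gives $a_i\ge\alpha-o(1)$. It follows that $a_i/w_i=1+O(\eta)$, and hence

$$
a_i=1-p(u_i)/R+o(1).
$$

Now proceed from the sources through the acyclic graph. At each step, the exposure is within $o(1)$ of its value in the limit network, which is at least $\alpha$. Thus (13) applies and gives the same approximation for $a_i$. Since the depth is bounded, every positive equilibrium converges to the solution of (6), uniformly in $u$, $G$ and $k$.

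A positive equilibrium exists. Indeed, the vector with entry $\alpha/2$ at one source and zero elsewhere satisfies $a\le T(a,0)$ for small $\eta$, so Lemma 1 applies.

Fix $\eta$, independently of $(G,k)$, so that the level exceeds $\tau$ and every reward changes by at most $\varepsilon_0N/4$. The two cases of Lemma 3 remain separated by $\varepsilon_0N/2$. Finally, divide all weights by a common constant to place them in $[0,1]$. Since $n=\Theta(N)$, the gap is a positive constant times $n$. ∎

**Remark 4.** Theorem 2 also holds with the two extra constraints of [3].

The first is $\rho(M)>1$, where $M=I-\operatorname{diag}(\delta)+\operatorname{diag}(\beta_i\gamma_ix_i^2/\phi_i)W_\eta$ is evaluated at the adoption-free opinions. It holds for every policy, because the diagonal entry at a source exceeds one.

The second is the inequality in [3, Theorem 2(ii)]. For the policy in Lemma 3(1), it has the form $K\delta_{\min}/\delta_{\max}\le1$, with $K$ bounded independently of $\eta$ and $G$. Multiplying $\beta_i$ and $\delta_i$ of one community by $\eta$ enforces it and preserves (13). Excluding other policies cannot invalidate Lemma 3(2).

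The approximation covers every positive equilibrium, so the lower bound does not depend on which one is selected.

## V. Conclusion

We identified the adoption levels at which the constant-policy problem changes from convex to hard to approximate, for costs without a dissatisfaction term. When $\theta_i\le\gamma_i$, the level is $8/15$ for both opinion shaping and incentives. For incentives without feedback, it is $4/9$. Dissatisfaction reduction remains hard at every level below one.

Our hard instances have directed exposure networks and community-dependent weights, and we have not estimated the approximation gap. It remains to find the thresholds for undirected networks with uniform weights, and the best approximation guarantees below the thresholds.
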